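# Arbitrary Cross-Covariance Constraints via Path Diagrams with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Wegelin and Richardson proved that two correlated latent variables linking two Gaussian blocks impose only a rank constraint on the cross-covariance, and that one latent variable does equally well. We show how far both conclusions fail for larger diagrams. Keep the two blocks fixed and add one observed variable. Take any condition on the tetrad ratios of the cross-covariance that is built from strict polynomial inequalities with integer coefficients. On a fixed open set of covariance matrices, this condition is exactly the constraint imposed by some maximal ancestral graph with hidden variables. For blocks of sizes $p$ and $q$, it follows that on the order of $\varepsilon^{-(p-1)(q-1)/2}$ hidden variables may be needed merely to approximate a model within $\varepsilon$. The construction also shows that covariance equivalence is hard for the existential theory of the reals when only three variables are observed.

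## 1 INTRODUCTION

A Gaussian latent variable model for two blocks of measurements, $\mathbf X$ and $\mathbf Y$, can be tested only through the constraints it places on their covariance matrix. Wegelin and Richardson [16] determined these constraints for the paired latent model, in which each block has one latent parent, the two parents are correlated, and within-block errors are unrestricted. The sole constraint is that $\Sigma_{XY}$ have rank at most one, and merging the two latent variables leaves the model unchanged. Wegelin, Packer and Richardson [15] extended both statements to rank $r$.

One might hope that something of this survives for other diagrams. A fixed set of observed variables might support only a limited variety of constraints, and surplus hidden variables might always be merged, at least approximately. Two restrictions certainly hold: a model is a semialgebraic set, and it does not depend on the units of measurement.

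We show that, once a single further variable $Z$ is observed, almost nothing more can be said in general. On an explicit open set of covariance matrices, every scale-free condition on $\Sigma_{XY}$ given by strict polynomial inequalities with integer coefficients is the exact constraint of some path diagram. The observed variables stay the same however complicated the condition is. As a corollary we obtain a lower bound on the number of hidden variables needed to approximate a model. We then prove that covariance equivalence is intractable with three observed variables, although it is easy with two.

For equality constraints in general path diagrams see Sullivant et al. [14] and Drton et al. [4]. Drton and Yu [5] found the inequality imposed by a cycle of independent latent variables. Their sign-change argument, developed further by Fox et al. [6], underlies Lemma 5(ii) below. Closest to our results are two encodings of polynomial systems. Boege [1] encodes them in Gaussian conditional independence statements. Dörfler et al. [3] encode them in a mixed graph together with a covariance matrix. In both, the number of observed variables grows with the system, so they do not address what a fixed set of observed variables can support.

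The idea of encoding polynomials in configurations and linkages is that of the universality theorems of Mnëv [10] and of Kapovich and Millson [7]. Our "locked" switches are a two-vertex version of universal completability (Laurent and Varvitsiotis [8]). Chen et al. [2] analyze a small framework whose universal rigidity is governed by the sign of one particular polynomial.

## 2 MODELS

The observed variables are $\mathbf X=(X_1,\dots,X_p)$, $\mathbf Y=(Y_1,\dots,Y_q)$ and a scalar $Z$. We write $\Sigma$ for their covariance matrix and $C$ for the conditional covariance matrix of $(\mathbf X,Z)$ given $\mathbf Y$. Throughout, $p\ge2$.

### 2.1 TETRAD CONSTRAINT MODELS

Call a matrix $B$ **regular** if its first row and first column contain no zero. Its **tetrad ratios** are

$$\tau_{ij}(B)=\frac{B_{11}B_{ij}}{B_{i1}B_{1j}},\qquad i,j\ge2 .$$

They are unchanged by rescaling rows and columns, and they determine $B$ up to such rescaling. The matrix has rank one exactly when they all equal 1.

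Let $\mathcal W$ be the set of positive definite $\Sigma$ such that $\Sigma_{XY}$ is regular and all correlations in $C$ exceed $2/3$. This set is open. It places no restriction on $\tau(\Sigma_{XY})$, since $\Sigma_{XY}$, $\Sigma_{ZY}$, $\Sigma_{YY}$ and $C$ may be chosen independently.

A **strict constraint** is a set

$$S=\bigcup_r\bigcap_s\{\tau : g_{rs}(\tau)>0\}\subseteq\mathbb R^{(p-1)(q-1)}, \tag{1}$$

where the index sets are finite and nonempty and the $g_{rs}$ are polynomials with integer coefficients. The corresponding **constraint model** is $\{\Sigma\in\mathcal W:\tau(\Sigma_{XY})\in S\}$.

### 2.2 LATENT MODELS

A **path diagram** $G$ has observed and hidden vertices, directed edges forming no directed cycle, and bidirected edges. Each variable is a linear function of its parents plus a Gaussian error. Two errors may be correlated only if their vertices are joined by a bidirected edge. We write $\mathcal N(G)$ for the resulting set of positive definite covariance matrices over the observed variables. Two diagrams are **covariance equivalent** if these sets coincide.

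The error covariance matrix may be required to be positive definite, as in [11], or only semidefinite, as in [16]. Our results hold under either convention: we use definite errors to prove membership and allow semidefinite errors when proving non-membership.

### 2.3 SWITCHED LATENT MODELS

Take latent variables $\xi_1,\dots,\xi_m$, with $m\ge q$. A **labelled graph** is a finite undirected graph in which each vertex has one of the labels $X_1,\dots,X_p,\xi_1,\dots,\xi_m$. Given a $p\times m$ loading matrix $T$, we attach a vector $t_v$ to each vertex. It is the coordinate vector $e_i$ if the label is $X_i$, and column $\ell$ of $T$ if the label is $\xi_\ell$.

For a symmetric $p\times p$ matrix $M$, a **$(T,M)$-representation** is a family of vectors $x_v$, in a Euclidean space of any dimension, such that

$$\langle x_u,x_v\rangle=t_u^{\top}Mt_v\quad\text{whenever } u=v \text{ or } uv \text{ is an edge.}$$

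A **switch** for $X_i$ is a labelled graph $\Gamma_i$ with two distinct **terminals** $a_i,a_i'$, both labelled $X_i$. We say that it is

- **locked** at $T$ if, for every symmetric $M$, every $(T,M)$-representation has $x_{a_i'}=x_{a_i}$;
- **free** at $T$ if, for every $M\succeq I$ with $M_{ii}\le p+3$, some $(T,M)$-representation has $x_{a_i'}=-x_{a_i}$.

Given disjoint switches $\Gamma_1,\dots,\Gamma_p$, form a graph $F$ from their union by joining $a_1,\dots,a_p$ pairwise and joining a new vertex $z$, labelled $Z$, to $a_1',\dots,a_p'$. The **switched diagram** has as hidden variables the vertices of $F$, the $\xi_\ell$, and further variables $\omega_1,\dots,\omega_q$. Its edges are as follows.

- Each edge of $F$ becomes a bidirected edge, and each vertex of $F$ points to its label.
- Each $\xi_\ell$ points to every $X_i$.
- For $j\le q$ there are edges $Y_j\leftrightarrow\omega_j\to\xi_j$ and $Y_j\to Z$.
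- For $j\ne k$ there are edges $Y_j\leftrightarrow Y_k$ and $\omega_j\leftrightarrow\omega_k$.

Bidirected edges join only parentless vertices, so the diagram is ancestral in the sense of [11]. It is also maximal. Two non-adjacent parentless vertices are m-separated by the empty set. In any other non-adjacent pair, one vertex has parents and is not an ancestor of the other, and its parents m-separate the pair.

### 2.4 FROM PARAMETERS TO COVARIANCES

Let $T$ hold the coefficients of the edges $\xi_\ell\to X_i$. Regard each $t_v$ as a vector in $\mathbb R^{p+1}$ by appending a zero, and put $t_z=e_{p+1}$. Let $\mathcal P$ be the cone of positive semidefinite matrices indexed by the vertices of $F$ whose off-diagonal entries vanish outside the edges of $F$. Define

$$\Phi_T(\Omega)=\sum_{u,v}\Omega_{uv}\,t_ut_v^{\top}.$$

The variables of $F$ are independent of $\mathbf Y$, of the $\omega_j$, and of all other errors. Hence

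$$\Sigma_{XY}=T_{[q]}\Delta,\qquad C=\Phi_T(\Omega)+E. \tag{2}$$

Here $T_{[q]}$ consists of the first $q$ columns of $T$, and $\Delta$ is diagonal. The matrix $\Omega\in\mathcal P$ is the covariance of the variables of $F$, each multiplied by the coefficient of its outgoing edge. The matrix $E$ collects the remaining contributions. It is positive semidefinite and has zero entries between $\mathbf X$ and $Z$.

We can now state the main result.

**Theorem 1** *Let $p,q\ge2$. For every strict constraint $S$ there is a maximal ancestral graph $G$, with observed variables $\mathbf X,\mathbf Y,Z$, such that*

$$\mathcal N(G)\cap\mathcal W=\{\Sigma\in\mathcal W:\tau(\Sigma_{XY})\in S\}.$$

### 2.5 PROOF OF THE MAIN RESULT

We rely on two lemmas proved in Section 4. Lemma 5 says that $C$ is unrestricted when all the switches are locked, whereas a free switch rules out correlations that all exceed $2/3$. Lemma 6 builds switches controlled by a prescribed polynomial in the tetrad ratios of $T$.

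Introduce a real variable $w_{rs}$ for each polynomial in (1), and let

$$f(\tau,w)=\prod_r\sum_s\bigl(1-w_{rs}^2\,g_{rs}(\tau)\bigr)^2 . \tag{3}$$

If $\tau\in S$, then for some $r$ all the $g_{rs}(\tau)$ are positive, and the choice $w_{rs}=g_{rs}(\tau)^{-1/2}$ makes that factor vanish. If $\tau\notin S$, every factor has a term with $g_{rs}(\tau)\le0$. Thus

$$\tau\in S\ \Rightarrow\ f(\tau,w)=0\text{ for some }w,\qquad \tau\notin S\ \Rightarrow\ f(\tau,w)\ge1\text{ for all }w. \tag{4}$$

Give $T$ one column $\ell>q$ for each $w_{rs}$, and identify $w_{rs}$ with $\tau_{2\ell}(T)$. Then $f$ is a nonzero integer polynomial in the tetrad ratios of $T$. Let $G$ be the switched diagram built from the switches that Lemma 6 supplies for $f$.

*The constraint is sufficient.* Let $\Sigma\in\mathcal W$ have $\tau(\Sigma_{XY})\in S$. By (4) we can extend $\Sigma_{XY}$ to a regular matrix $T$ with $f(\tau(T))=0$. All the switches are locked at $T$.

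Give coefficient 1 to the directed edges leaving $F$ and the $\omega_j$, and coefficients $\Sigma_{ZY}\Sigma_{YY}^{-1}$ to the edges from $\mathbf Y$ to $Z$. For $\eta>0$ let

$$\operatorname{Var}\begin{bmatrix}\omega\\ \mathbf Y\end{bmatrix}=\begin{bmatrix}\Sigma_{YY}^{-1}+\eta I&I\\ I&\Sigma_{YY}\end{bmatrix},$$

which is positive definite and has $\operatorname{Var}(\omega\mid\mathbf Y)=\eta I$. Let the errors of the $\xi_\ell$, the $X_i$ and $Z$ have variance $\eta$. These choices reproduce $\Sigma_{YY}$, $\Sigma_{XY}$ and $\Sigma_{ZY}$, and they make $E$ equal to $\eta$ times a fixed matrix.

For small $\eta$ the matrix $C-E$ is positive definite. By Lemma 5(i) it equals $\Phi_T(\Omega)$ for a positive definite $\Omega\in\mathcal P$. This reproduces $C$, and with it all of $\Sigma$.

*The constraint is necessary.* Suppose some parameter values give $\Sigma\in\mathcal W$ with $\tau(\Sigma_{XY})\notin S$. Since $\Sigma_{XY}$ is regular, (2) shows that $T_{[q]}$ is regular and has the same tetrad ratios.

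Perturb the other columns of $T$ slightly so that $T$ is regular. This leaves $\Sigma_{XY}$ unchanged and keeps $\Sigma$ in the open set $\mathcal W$. Next rescale the $X_i$ and $Z$ by positive factors so that $C$ has unit diagonal. The rescaling is absorbed by the parameters and changes no tetrad ratio.

Now (4) gives $f(\tau(T))\ge1$, so some switch is free at $T$. Since all correlations in $C$ exceed $2/3$, this contradicts Lemma 5(ii). □

### 2.6 EXAMPLE

Let $p=q=2$, so that there is one tetrad ratio, and order the variables as $X_1,X_2,Y_1,Y_2,Z$. For real $s$ put

$$\Sigma(s)=\begin{bmatrix}6&4+s&1&1&3\\4+s&5+s^2&1&s&3\\1&1&1&0&0\\1&s&0&1&0\\3&3&0&0&4\end{bmatrix}.$$

The matrix $C$ has diagonal entries 4 and off-diagonal entries 3. Hence $\Sigma(s)\in\mathcal W$ for every $s$, and its tetrad ratio is $s$.

The constraint $(\tau-1)^2>0$ gives a diagram whose model contains $\Sigma(s)$ exactly when $s\ne1$. Within $\mathcal W$, this model is the complement of the rank-one model.

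The constraint $-\prod_{j=1}^{2k}(\tau-j)>0$ gives a diagram whose model contains $\Sigma(s)$ exactly when

$$s\in(1,2)\cup(3,4)\cup\dots\cup(2k-1,2k).$$

Five observed variables suffice for every $k$.

### 2.7 DISCUSSION

Up to null sets, the class of constraints in Theorem 1 cannot be enlarged. Suppose its conclusion holds for some diagram $G$ and an arbitrary set $S$. Then $S$ is the image of $\mathcal N(G)\cap\mathcal W$ under the tetrad ratios, so by the Tarski–Seidenberg theorem it is semialgebraic and defined over $\mathbb Q$. Removing the zeros of its nonzero defining polynomials leaves a set of the form (1).

The theorem also limits any attempt to merge hidden variables, even approximately. Call two diagrams **$\varepsilon$-close** if each correlation matrix in either model is within $\varepsilon$, entrywise, of a correlation matrix in the other.

**Corollary 2** *Let $p,q\ge2$. There is a constant $c=c(p,q)>0$ with the following property. For every sufficiently small $\varepsilon$ there is a maximal ancestral graph with observed variables $\mathbf X,\mathbf Y,Z$ such that every path diagram $\varepsilon$-close to it has at least*

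$$c\,\varepsilon^{-(p-1)(q-1)/2}$$

*hidden variables.*

*Proof.* Put $d=(p-1)(q-1)$. Fix a closed entrywise ball of correlation matrices contained in $\mathcal W$. On this ball $\tau(\Sigma_{XY})$ is Lipschitz. When only the $d$ entries of $\Sigma_{XY}$ outside its first row and column vary, $\tau$ is an invertible linear function of them.

Take a grid in these entries about the centre of the ball, with spacing a large constant times $\varepsilon$. We obtain $J\ge c_1\varepsilon^{-d}$ matrices, for a constant $c_1>0$, whose closed $2\varepsilon$-neighbourhoods lie in the ball and have pairwise disjoint images under $\tau$.

For any subset of the grid, let $S$ be a union of small open rational boxes that contains the images of the chosen matrices and misses the images of the other neighbourhoods. Theorem 1 gives a model that contains the chosen matrices and has no correlation matrix within $2\varepsilon$ of the others. No diagram is $\varepsilon$-close to two of the resulting $2^J$ diagrams.

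Let $n=p+q+1$. Diagrams with at most $h$ hidden variables may be padded with isolated vertices, so they define at most $8^{\binom{n+h}2}$ models. If they suffice to approximate all $2^J$ diagrams, then $3\binom{n+h}2\ge J$. □

Theorem 1 describes the model only on $\mathcal W$, and we do not know whether $Z$ can be dispensed with. Like the paired latent model, our diagrams use correlated hidden variables. We make no claim about diagrams without bidirected edges.

## 3 RELATED RESULTS ON EQUIVALENCE

We now remove the block $\mathbf Y$ and ask how hard it is to recognize covariance equivalence. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP [12].

**Theorem 3** *For maximal ancestral graphs $G$ with three observed variables:*

1. *Deciding whether $G$ is covariance equivalent to the complete DAG on the observed variables is $\exists\mathbb R$-hard.*
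2. *Deciding whether $\mathcal N(G)$ contains the correlation matrix with all correlations equal to $3/4$ is $\exists\mathbb R$-complete.*

*Both problems remain hard under the promise that $\mathcal N(G)$ either contains every positive definite matrix or contains none whose three correlations exceed $2/3$.*

Three observed variables are the fewest for which this can happen. If two observed variables are joined by no collider-free path, they are uncorrelated. If there is such a path, parameters supported on it give every correlation in $(-1,1)$. With two observed variables, equivalence is therefore decided by a graph search.

### 3.1 PROOF OF THEOREM 3

We use the following result of Mnëv [10] and Shor [13]; see Matoušek [9] for an exposition.

**Theorem 4** *Given a list of ordered triples from $\{1,\dots,k\}$, it is $\exists\mathbb R$-complete to decide whether there are $k$ points in the plane such that every listed triple is strictly counterclockwise.*

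We may assume that the list is nonempty. Triple $s$ is counterclockwise when a determinant $g_s$ is positive. This determinant is a quadratic polynomial in the coordinates, with six terms and coefficients $\pm1$. As in (3), put

$$f=\sum_s(1-w_s^2g_s)^2 .$$

This polynomial has degree 8, and the absolute values of its coefficients sum to at most 49 times the number of triples. It has a real zero if the points exist, and otherwise it is at least 1 everywhere.

Take $p=2$ and $q=0$, and identify the variables of $f$ with $\tau_{22},\dots,\tau_{2m}$. By Lemma 6 the switched diagram $G$ can be built in polynomial time. Its observed variables are $X_1,X_2,Z$, and $\Sigma=C$.

If the points exist, choose a regular $T$ with $f(\tau(T))=0$. Both switches are locked at $T$. Taking $E$ small and applying Lemma 5(i), as in Section 2.5, we obtain every positive definite matrix.

If the points do not exist, suppose that some parameter values give three correlations above $2/3$. After a small perturbation $T$ is regular, and after rescaling $C$ has unit diagonal. Since $f(\tau(T))\ge1$, one switch is free, contrary to Lemma 5(ii).

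This proves both hardness statements. The second problem belongs to $\exists\mathbb R$ because the structural equations give polynomial relations among the coefficients, the covariance matrix of all the variables, and a Cholesky factor of the error covariance. □

## 4 APPENDIX

**Lemma 5** *Let $F$, $\mathcal P$ and $\Phi_T$ be as in Section 2.*

*(i) If all the switches are locked at $T$, then every positive definite $(p+1)\times(p+1)$ matrix equals $\Phi_T(\Omega)$ for some positive definite $\Omega\in\mathcal P$.*

*(ii) If some switch is free at $T$, then no matrix $C$ of the form (2) has unit diagonal and all off-diagonal entries greater than $2/3$.*

*Proof.* (i) Consider the symmetric arrays, indexed by the vertices and edges of $F$, that can be completed to positive semidefinite matrices. They form a convex cone, which is closed because the diagonal bounds the missing entries. Its dual cone is $\mathcal P$. By the bipolar theorem, an array that has nonnegative inner product with all of $\mathcal P$ can be completed.

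Let $L$ be symmetric, with $\operatorname{tr}(L\,\Phi_T(\Omega))\ge0$ for all $\Omega\in\mathcal P$. The preceding remark gives vectors $x_v$ such that

$$\langle x_u,x_v\rangle=t_u^{\top}Lt_v\quad\text{whenever } u=v \text{ or } uv \text{ is an edge of } F. \tag{5}$$

On each switch these vectors form a $(T,M)$-representation, where $M$ is the leading $p\times p$ block of $L$. Hence $x_{a_i'}=x_{a_i}$ for every $i$. It follows that $L$ is the Gram matrix of $x_{a_1},\dots,x_{a_p},x_z$, and so $L\succeq0$.

By separation, the closure of the convex cone $\Phi_T(\mathcal P)$ contains every positive semidefinite matrix. A convex set contains the interior of its closure, so $\Phi_T(\mathcal P)$ contains every positive definite matrix. Given a positive definite $C$, choose a small $\eta>0$ and write $C-\eta\Phi_T(I)=\Phi_T(\Omega)$ with $\Omega\in\mathcal P$. Then $C=\Phi_T(\Omega+\eta I)$.

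(ii) Let $\Gamma_i$ be free. Choose $j\le p$ with $j\ne i$, and put

$$b=e_i-e_j+e_{p+1},\qquad Q=I+(p+2)\,bb^{\top}.$$

Let $L$ be obtained from $Q$ by negating the entries $(i,p+1)$ and $(p+1,i)$. The leading $p\times p$ block $M$ of $Q$ satisfies $M\succeq I$ and $M_{ii}=p+3$.

Outside $\Gamma_i$ put $x_v=Q^{1/2}t_v$. On $\Gamma_i$ take a $(T,M)$-representation with opposite terminals, moved by an orthogonal map of a sufficiently large space so that $x_{a_i}=Q^{1/2}e_i$. Then (5) holds, the sign change being needed only on the edge $za_i'$. Since $E$ vanishes between $\mathbf X$ and $Z$,

$$\operatorname{tr}(LC)=\sum_{u,v}\Omega_{uv}\langle x_u,x_v\rangle+\operatorname{tr}(QE)\ge0 .$$

If $C$ had the stated form, however, we would have

$$\operatorname{tr}(LC)=p+1+(p+2)\bigl[3-2(C_{ij}+C_{i,p+1}+C_{j,p+1})\bigr]<-1 . \qquad\square$$

In the next lemma, $\|f\|$ is the sum of the absolute values of the coefficients of $f$.

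**Lemma 6** *Let $f$ be a nonzero integer polynomial in the variables $\tau_{k\ell}$, $2\le k\le p$, $2\le\ell\le m$. There are switches $\Gamma_1,\dots,\Gamma_p$ such that, for every regular $p\times m$ matrix $T$:*

*(i) if $f(\tau(T))=0$, all the switches are locked at $T$;*

*(ii) if $|f(\tau(T))|\ge1$, at least one switch is free at $T$.*

*For fixed $p$ and $\deg f$, the switches can be constructed in time polynomial in $m$ and $\|f\|$.*

*Proof.* We express $f$ through a homogeneous linear system and encode the system in a graph. We then glue this graph to a copy of itself, so that solutions of the system describe how the two copies can move apart.

**Step 1: Normalization.** Choose $i$ to minimize $|T_{i1}|$, and put

$$D=\operatorname{diag}(T_{11},\dots,T_{p1})/T_{i1},\qquad T'=D^{-1}T/T_{i1},\qquad M'=DMD .$$

The first column of $T'$ consists of ones, and $\tau(T')=\tau(T)$. For every vertex we have $Dt'_v=c_vt_v$, where $c_v\ne0$ depends only on the label of $v$. Thus $(x_v)$ is a $(T,M)$-representation exactly when $(c_vx_v)$ is a $(T',M')$-representation. Also $M'_{ii}=M_{ii}$, and $M\succeq I$ implies $M'\succeq D^2\succeq I$.

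It follows that a switch locked at $T'$ is locked at $T$, and that $\Gamma_i$ is free at $T$ if it is free at $T'$. We may therefore assume that the first column of $T$ consists of ones, provided that in (ii) we show *every* switch to be free. From now on $\tau_{k\ell}=T_{k\ell}/T_{1\ell}$.

**Step 2: A linear system.** Let $\mathcal M$ be the set of monomials of degree at most $\deg f$, including the constant monomial 1, and write $f=\sum_\mu f_\mu\mu$. Take unknowns $\alpha_\mu,\beta_\mu$ for $\mu\in\mathcal M$. Whenever $\nu=\mu\tau_{k\ell}$ lies in $\mathcal M$, impose

$$T_{1\ell}\,\alpha_\nu=T_{k\ell}\,\alpha_\mu,\qquad T_{1\ell}\,\beta_\nu=T_{k\ell}\,\beta_\mu .$$

Impose also $\alpha_1=\sum_\mu f_\mu\beta_\mu$. We express this last equation through partial sums $\sigma_0,\dots,\sigma_{\|f\|}$, the last of which is $\alpha_1$. The equation $\sigma_0=\sigma_0+\sigma_0$ sets the first to zero. Each later step has the form $\sigma_j=\sigma_{j-1}+\beta_\mu$ or $\sigma_{j-1}=\sigma_j+\beta_\mu$. Every equation of the system now has one of the forms

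$$T_{1\ell}\,\gamma=T_{k\ell}\,\delta\qquad\text{or}\qquad\gamma=\delta+\theta . \tag{6}$$

The solutions are given by $\beta_\mu=\lambda\mu(\tau)$ and $\alpha_\mu=f(\tau)\beta_\mu$, for real $\lambda$. We need two consequences.

(A) If $f(\tau)=0$, then every solution has $\alpha_\mu=0$ for all $\mu$.

(B) If $|f(\tau)|\ge1$, then there is a solution with $\max_\mu|\alpha_\mu|=1$. In it $|\beta_\mu|\le1$ for all $\mu$, so every unknown has absolute value at most $\|f\|$.

**Step 3: A graph for the system.** We build a labelled graph $H$, some of whose vertices are declared **pinned**, from two components.

- To **link** a vertex $u$ labelled $X_1$ and a vertex $v$ labelled $X_k$, $k\ge2$, through $\xi_\ell$, add $p-1$ new pinned vertices. One is labelled $\xi_\ell$, and the others carry the labels $X_j$, $j\ne1,k$. Make these vertices, together with $u$ and $v$, a clique.
- An **adder** has vertices $u_k$ and $v_k$ labelled $X_k$, for $k=1,\dots,p$, and a vertex $o$ labelled $\xi_1$. Both $\{u_1,\dots,u_p,o\}$ and $\{v_1,\dots,v_p,o\}$ are cliques. All its vertices are pinned except $u_1,u_2,v_1,o$.

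Call the cliques just described **cells**. Each cell has one vertex of each label $X_k$ and one vertex of some label $\xi_\ell$. A function $y$ on the vertices is **consistent** if it vanishes on the pinned vertices and, in each cell, with vertices named by their labels,

$$y(\xi_\ell)=\sum_kT_{k\ell}\,y(X_k). \tag{7}$$

For a link this says $T_{1\ell}\,y(u)+T_{k\ell}\,y(v)=0$, which becomes $y(v)=-y(u)$ when $\ell=1$. For an adder it says $y(u_1)+y(u_2)=y(o)=y(v_1)$.

The graph $H$ is assembled as follows.

1. For each unknown $\gamma$, take unpinned vertices $\gamma^1,\dots,\gamma^p$ labelled $X_1,\dots,X_p$. Link $\gamma^1$ to each of the others through $\xi_1$.
2. For each equation of the first kind in (6), link $\gamma^1$ and $\delta^k$ through $\xi_\ell$.
3. For each equation of the second kind, take a new adder and link the pairs $(u_1,\gamma^2)$, $(\delta^1,u_2)$ and $(v_1,\theta^2)$ through $\xi_1$.

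Write $\gamma=y(\gamma^1)$. The links in item 1 give $y(\gamma^k)=-\gamma$ for $k\ge2$. Those in item 2 then give $T_{1\ell}\gamma=T_{k\ell}\delta$. In item 3 we get $y(u_1)=\gamma$, $y(u_2)=-\delta$ and $y(v_1)=\theta$, so the adder gives $\gamma-\delta=\theta$.

Consistent functions therefore correspond exactly to solutions of the system, and each of their values is zero or an unknown up to sign. Note also that every edge of $H$ lies in a cell, and that no link contains two vertices of one adder.

**Step 4: The switches.** Take two copies of $H$ and identify corresponding pinned vertices. Write $v$ and $v'$ for the two copies of a vertex. Let $H_{\mu,i}$ be this doubled graph, with the two copies of $\alpha_\mu^i$ as terminals. Put

$$K=2(p+3)\,|H|\,\|f\|,$$

where $|H|$ is the number of vertices of $H$.

To form $\Gamma_i$, take $K$ copies of $H_{\mu,i}$ for each $\mu\in\mathcal M$ and arrange them all in a row, with copies for the same $\mu$ consecutive. Identify the second terminal of each copy with the first terminal of the next. The two remaining terminals are $a_i$ and $a_i'$.

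The construction does not depend on $T$. For fixed $p$ and $\deg f$, the size of $\mathcal M$ is polynomial in $m$, which gives the stated running time.

**Step 5: Proof of (i).** Take any $(T,M)$-representation of $H_{\mu,i}$. For coefficients $c_v$ supported on a clique,

$$\Bigl\|\sum c_vx_v\Bigr\|^2=\Bigl(\sum c_vt_v\Bigr)^{\top}M\Bigl(\sum c_vt_v\Bigr).$$

So a linear relation among the $t_v$ on a clique also holds among the $x_v$. In particular, the vectors satisfy (7) in every cell of both copies of $H$.

The differences $x_v-x_{v'}$ therefore satisfy (7), and they vanish on pinned vertices. Each of their coordinates is thus a consistent function. By (A), the two terminals receive the same vector. This holds for every copy in $\Gamma_i$, so $\Gamma_i$ is locked.

**Step 6: Proof of (ii).** We first construct a $(T,I)$-representation of $H$. Take mutually orthogonal spaces: one of dimension $2p-1$ for each adder, and a line for each $X$-labelled vertex outside the adders. Give each vertex of the latter kind a unit vector on its line.

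Decompose the space of an adder orthogonally as $\mathbb Rx_o\oplus A\oplus A'$, where $\|x_o\|^2=p$ and $\dim A=\dim A'=p-1$. Let the $x_{u_k}$ be an orthonormal basis of $\mathbb Rx_o\oplus A$ with sum $x_o$. Choose the $x_{v_k}$ in the same way in $\mathbb Rx_o\oplus A'$. Finally, define the vector at the $\xi$-labelled vertex of each link by (7).

In every cell the $X$-labelled vertices now have orthonormal vectors, and (7) holds. Hence this is a $(T,I)$-representation.

Let $y$ be the consistent function given by (B), and fix $\mu$ with $|\alpha_\mu|=1$. We claim that there is a vector $\mathbf n$ such that

$$\langle\mathbf n,x_v\rangle=y(v)\ \text{ for all }v,\qquad\|\mathbf n\|^2\le\sum_vy(v)^2\le|H|\,\|f\|^2 . \tag{8}$$

On the line of a vertex $v$, let its component be $y(v)x_v$. In an adder, the vectors $\sum_ky(u_k)x_{u_k}$ and $\sum_ky(v_k)x_{v_k}$ both have inner product $y(o)$ with $x_o$, so they have the same component along $x_o$. Let the component of $\mathbf n$ be the first vector plus the $A'$-component of the second. This gives the correct inner products throughout the adder, and its squared length is at most $\sum_k y(u_k)^2+\sum_k y(v_k)^2$. The inner products at the $\xi$-labelled vertices of links follow from (7). This proves (8).

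Now let $M\succeq I$ with $M_{ii}\le p+3$, and put

$$\rho=2\sqrt{M_{ii}}\,\sin\frac{\pi}{2K}\le\frac{\pi\sqrt{p+3}}{K}\le\frac{2}{|H|\,\|f\|}.$$

By (8), $\|\mathbf n\|\le2/\rho$. Add a component in a new orthogonal direction so that $\|\mathbf n\|=2/\rho$. Represent the second copy of $H$ by reflection in $\mathbf n^\perp$:

$$x_{v'}=x_v-\frac{2\,y(v)}{\|\mathbf n\|^2}\,\mathbf n .$$

The reflection fixes the pinned vertices. We thus have a $(T,I)$-representation of $H_{\mu,i}$ whose terminals are at distance $2/\|\mathbf n\|=\rho$. Append the coordinates $(M-I)^{1/2}t_v$ to each vector. The result is a $(T,M)$-representation with the same distance between the terminals.

Place $K+1$ equally spaced vectors along a semicircle of radius $\sqrt{M_{ii}}$ centred at the origin, including both endpoints. Consecutive vectors are at distance $\rho$. In a space of sufficiently large dimension, orthogonal maps carry the terminals of the $K$ copies of $H_{\mu,i}$ onto consecutive pairs of these vectors.

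For every other copy in $\Gamma_i$, use the representation $x_v=M^{1/2}t_v$, whose terminals coincide, and move it orthogonally to the appropriate end of the semicircle. Distinct copies share only terminals, so these representations together form a $(T,M)$-representation of $\Gamma_i$. It has $x_{a_i'}=-x_{a_i}$, and hence $\Gamma_i$ is free. □
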